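# Least Squares Consistency for All Designs: A Characterization, with Applications

Claude

*Autonomous unpublished manuscript*

We study the regression model $y=g_0(x)+\epsilon$, with $g_0$ in a pointwise separable class $\mathcal G$ that need not be bounded or convex. Every asymptotic minimizer of the mean squared residual counts as a least squares estimator, and the designs are the distributions under which a fixed growth bound for the individual members of $\mathcal G$ is square integrable. Fix one centred error distribution with finite variance and unbounded support. We show that least squares is $L^2$-consistent for all designs and all $g_0$ if and only if $\mathcal G$ satisfies a selection principle of Helly's type and a domination principle. Neither condition involves probability. The main step shows that if least squares overfits under some design, then an arbitrarily small contamination of that design makes some least squares estimator inconsistent. For classes with an envelope and for star-shaped classes, this yields converses to van de Geer's entropy theorems.

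*Mathematics Subject Classification:* 62G08, 62G20, 60F15.

*Keywords and Phrases:* consistency, entropy, overfitting, selection principle.

## 1. Introduction and summary of results

Suppose that we observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair satisfying

$$y=g_0(x)+\epsilon .$$

Here $x$ has distribution $H$ on a Borel set $\mathcal X\subset\mathbb R^d$. The error $\epsilon$ is independent of $x$, and its distribution $K$ has mean zero and variance $\sigma^2<\infty$. The function $g_0$ is known to lie in a class $\mathcal G$ of Borel functions. We use $\|\cdot\|$ for the theoretical $L^2$-norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The empirical distribution of the $x_i$ is $H_n$, and $(f)_C$ is $f$ truncated at $\pm C$.

VAN DE GEER (1986) derived $L^2$-consistency of least squares from the *entropy condition*

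$$n^{-1}\log N_2(\delta,H_n,\mathcal G)\to^P0\quad\text{for all }\delta>0,$$

where $N_2$ is the covering number for $\|\cdot\|_n$. Her Proposition 1.1 also requires a square integrable envelope. Her Theorem 1.2 requires instead that

$$\mathcal F=\{g/(1+\|g\|):g\in\mathcal G\}$$

be uniformly square integrable, and imposes the entropy condition on the truncations of $\mathcal F$. Since $H$ is usually unknown, the underlying question is for which $\mathcal G$ least squares is consistent whatever the design may be. We answer this question in the following setting.

* The class $\mathcal G$ is *separable*: some countable $\mathcal G_0\subset\mathcal G$ is dense for the topology of pointwise convergence.
* A Borel function $w:\mathcal X\to[1,\infty)$ is fixed such that $g/w$ is bounded for each $g\in\mathcal G$. The bound may depend on $g$, so $w$ need not be an envelope. A *design* is a probability measure $H$ with $\int w^2dH<\infty$. If each $g$ is bounded, one may take $w=1$ and admit every $H$.
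* With $L_n=\inf_{g\in\mathcal G}\|y-g\|_n^2$, a *least squares estimator* is any sequence $\hat g_n\in\mathcal G$ such that

$$\|y-\hat g_n\|_n^2-L_n\to0\quad\text{almost surely}.\tag{1.1}$$

Convention (1.1) is that of HUBER (1967). In the present generality exact minimizers need not exist.

We consider consistency in the empirical norm, in measure, and in $L^2$:

$$\|\hat g_n-g_0\|_n\to0,\tag{1.2}$$
$$\|(\hat g_n-g_0)_1\|\to0,\tag{1.3}$$
$$\|\hat g_n-g_0\|\to0.\tag{1.4}$$

Such a statement holds *universally* if it holds almost surely for every design, every $g_0\in\mathcal G$ and every least squares estimator. The error distribution is kept fixed. The relevant conditions on $\mathcal G$ are these.

**(S) Selection.** Every sequence in $\mathcal G$ that is uniformly bounded on a set $D\subset\mathcal X$ has a subsequence converging at each point of $D$.

**(N) No escape.** For every $g\in\mathcal G$, every sequence in $\mathcal G$ has a subsequence $(g_k)$ such that at no point $x$ do the numbers $|g_k(x)-g(x)|$ cluster at both $0$ and $\infty$.

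**(D) Domination.** If $g_k,g\in\mathcal G$ and $g_k\to g$ pointwise on a set $D\subset\mathcal X$, then $\sup_k|g_k|\le Cw$ on $D$ for some constant $C$.

**THEOREM 1.1.** *Let $K$ have unbounded support. Then*

1. *(1.2) holds universally if and only if (S) holds;*
2. *(1.3) holds universally if and only if (S) and (N) hold;*
3. *(1.4) holds universally if and only if (S) and (D) hold.*

*In each case, if the condition fails, then for some design, some $g_0$ and some least squares estimator, the lower limit of the distance concerned almost surely exceeds a positive constant.*

The conditions remain sufficient for stationary ergodic data with conditionally centred errors of finite variance (Proposition 2.2). Thus universal consistency under one normal error law already implies it in that much wider setting. The support assumption is exact: the theorem is false for every $K$ with bounded support (Example 3.6).

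The difficult part is the necessity of (S) for (1.3) and (1.4). A class violating (S) can follow the noise. But the functions that follow it best may do so through narrow spikes, and so remain close to $g_0$ in $L^2(H)$. For a single design this can happen at every $g_0$ (Example 3.5), so the entropy condition is then not necessary. This is a form of *benign overfitting* (BARTLETT ET AL. (2020)).

To measure overfitting, note that $nL_n$ is superadditive in the observations and that $0\le L_n\le\|\epsilon\|_n^2$. The subadditive ergodic theorem of KINGMAN (1968) gives

$$L_n\to\Lambda(H,g_0):=\sup_m\mathbb EL_m\le\sigma^2\quad\text{almost surely}.\tag{1.5}$$

This is valid for every probability measure $H$ on $\mathcal X$. We say that least squares *overfits* if $\Lambda(H,g_0)<\sigma^2$.

**THEOREM 1.2.** *Let $K$ be any centred distribution with finite variance. Suppose that $\Lambda(H_0,g_0)<\sigma^2$ for a design $H_0$ and some $g_0\in\mathcal G$. Let $0<\alpha\le1$ and $0<\delta<\sigma-\Lambda(H_0,g_0)^{1/2}$. Then there are a design $Q$ and a constant $C$ such that, under the design $(1-\alpha)H_0+\alpha Q$ and with the same $g_0$ and $K$, some least squares estimator satisfies*

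$$\|(\hat g_n-g_0)_C\|^2\ge\alpha\delta^2\quad\text{for all }n.$$

These theorems show in what sense van de Geer's conditions are necessary.

**COROLLARY 1.3.** *Let $K$ have unbounded support.*

(a) *Suppose that $|g|\le w$ for all $g\in\mathcal G$. Fix a design $H_0$ and $0<\alpha\le1$. The following are equivalent:*

* (i) *(1.4) holds almost surely for all $g_0$, all least squares estimators and all designs of the form $(1-\alpha)H_0+\alpha Q$;*
* (ii) *(1.4) holds universally;*
* (iii) *$\mathcal G$ satisfies the entropy condition for every design;*
* (iv) *every sequence in $\mathcal G$ has a pointwise convergent subsequence.*

(b) *Suppose that $tg\in\mathcal G$ whenever $g\in\mathcal G$ and $0\le t\le1$. If (1.4) holds universally, then for every design $\mathcal F$ is uniformly square integrable, and $\mathcal F$ and its truncations satisfy the entropy condition.*

The closest earlier converses are those of VAN DE GEER AND WEGKAMP (1996). They relate consistency in the empirical norm, required for a family of error distributions, to entropy and Glivenko–Cantelli conditions. The "key theorem" in VAPNIK (1998) characterizes a stronger property, strict consistency, which excludes overfitting by definition. In parts 2 and 3 of Theorem 1.1 only the theoretical norm and one error law enter, and the absence of overfitting is a conclusion. Negative results on benign overfitting are known for particular procedures, see for instance RAKHLIN AND ZHAI (2019).

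The corresponding question for the uniform law of large numbers is well understood. For bounded classes, the links between that law, pointwise compactness and independent sequences come from ROSENTHAL (1974), BOURGAIN, FREMLIN AND TALAGRAND (1978), TALAGRAND (1987, 1996) and VAN HANDEL (2013). Their role in noiseless classification is discussed by BOUSQUET ET AL. (2021) and HANNEKE AND XU (2024). Our Lemmas 2.1, 2.3 and 2.4 adapt arguments from this theory. The principal new argument is the construction of the design in Theorem 1.2.

Two limitations should be noted. The unfavourable designs are in general singular, and Example 3.5 shows that this cannot be avoided. Also, the estimators violating (1.3) or (1.4) are minimizers in the sense of (1.1). For exact minimizers we prove $L^2$-inconsistency only in the convex case, with a suitably chosen error law (Lemma 3.4).

Section 2 contains the proofs. Applications are in Section 3, and the lemmas stated there are proved in the Appendix.

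## 2. Technical tools and proofs

We begin with sufficiency. The first lemma is a version, for shrinking sets, of the argument in Sections 2 and 3.2 of VAN HANDEL (2013).

**LEMMA 2.1.** *Let $H$ be a probability measure on $\mathcal X$. For $j$ in a countable set and $k\ge1$, let $A_{jk}$ and $B_{jk}$ be disjoint Borel sets, both decreasing in $k$. At least one of the following holds.*

(i) *For every $\eta>0$ there are $k$ and a finite Borel partition of a set of measure one such that, for each $j$, the cells meeting both $A_{jk}$ and $B_{jk}$ have total measure less than $\eta$.*

(ii) *There are $j_1,j_2,\dots$ such that $\bigcap_{k\in I}A_{j_kk}\cap\bigcap_{k\notin I}B_{j_kk}\ne\emptyset$ for every $I\subset\mathbb N$.*

**PROOF:** For a finite Borel partition $\pi$, let $\partial(\pi,j,k)$ be the union of the cells that meet both $A_{jk}$ and $B_{jk}$ in positive measure. If $\inf_{\pi,k}\sup_jH(\partial(\pi,j,k))=0$, we obtain (i) by deleting countably many null intersections.

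Otherwise there is $c>0$ such that for each $(\pi,k)$ we can choose $j$ with $H(\partial(\pi,j,k))\ge c$. Direct the pairs $(\pi,k)$ by refinement of $\pi$ and size of $k$. The indicators of the chosen sets have a weak cluster point $f\ge0$ in $L^2(H)$, and $\int f\,dH\ge c$.

Let $k$ be given, together with disjoint sets $E_1,\dots,E_r\subset\{f>0\}$ of positive measure. Some chosen set $\partial(\pi,j,k')$, with $k'\ge k$ and each $E_i$ a union of cells of $\pi$, meets every $E_i$ in positive measure. For this $j$, each $E_i$ meets both $A_{jk}$ and $B_{jk}$ in positive measure. Choose compact subsets of positive measure in these $2r$ intersections. Starting from $\{f>0\}$ and repeating this for $k=1,2,\dots$, we obtain (ii) by compactness. □

We apply the lemma with $j=g\in\mathcal G_0$, to sets defined by strict inequalities for $g(x)$. Conclusion (i) then extends to every $g\in\mathcal G$: choose two witnessing points in each cell concerned, and approximate $g$ at these finitely many points by a member of $\mathcal G_0$.

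**PROPOSITION 2.2.** *Let $(x_i,\epsilon_i)$ be stationary and ergodic. Suppose that the law $H$ of $x_1$ is a design, that $\mathbb E(\epsilon_1|x_1)=0$ and that $\mathbb E\epsilon_1^2=\sigma^2<\infty$. Then every least squares estimator almost surely satisfies (1.2) under (S), (1.3) under (S) and (N), and (1.4) under (S) and (D).*

**PROOF:** The argument is pathwise, on an event where countably many ergodic averages converge.

*Step 1.* Let $M\ge1$ be an integer. Call a set *$M$-bad* for $g$ if it contains two points at which $|g|\le M$ and the values of $g$ differ by more than $1/M$.

Cover $[-M,M]$ by finitely many open intervals of length $1/(3M)$. For each pair $U,V$ of them at positive distance, apply Lemma 2.1 to the sets $\{g\in U\}$ and $\{g\in V\}$. Alternative (ii) would give a sequence that is uniformly bounded on $\bigcap_k\{g_k\in U\cup V\}$ and has no convergent subsequence there, contrary to (S). Taking a common refinement, we obtain a finite partition $\pi_M$ of a set of measure one with the following property. For every $g\in\mathcal G$, the union $\Delta_g$ of its $M$-bad cells has measure at most $M^{-4}$.

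Hence for each $g$ there is a function $s_g$, constant on cells and with values in $\{j/M:|j|\le M^2\}$, such that on the union of the cells

$$|g-s_g|\le 2/M+2M1_{\Delta_g}+2|g|1_{|g|>M}.\tag{2.1}$$

Only finitely many functions $s_g$ and sets $\Delta_g$ occur, and $\langle\epsilon,s_g\rangle_n\to0$ for each of them. If $\|g\|_n\le r$, then $H_n(|g|>M)\le r^2/M^2$, so

$$\|\epsilon1_{|g|>M}\|_n\le r/\sqrt M+\|\epsilon1_{|\epsilon|>\sqrt M}\|_n .$$

The Cauchy–Schwarz inequality now yields

$$\limsup_n\sup_{\|g\|_n\le r}|\langle\epsilon,g\rangle_n|\le\frac{4\sigma}M+2r\Big(\frac r{\sqrt M}+\|\epsilon1_{|\epsilon|>\sqrt M}\|\Big).$$

Letting $M\to\infty$ shows that the left side is zero. By (1.1), $\|\hat g_n\|_n$ is bounded and

$$\|\hat g_n-g_0\|_n^2\le2\langle\epsilon,\hat g_n-g_0\rangle_n+o(1).$$

This proves (1.2).

*Step 2.* Assume in addition (N) or (D). Apply Lemma 2.1 to $\{|g-g_0|<1/k\}$ and $\{|g-g_0|>kw\}$.

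Alternative (ii) contradicts (N): given a subsequence, let $I$ consist of every second term of it. It also contradicts (D). Indeed, let $z_k$ be a point corresponding to $I=\mathbb N\setminus\{k\}$. Then $g_k\to g_0$ on $\{z_1,z_2,\dots\}$, while $|g_k-g_0|(z_k)>kw(z_k)$.

So for $0<\eta<1$ there are $k$ and a partition $\pi$ as in (i), and we may take $k>1/\eta$. Choose $M>1/\eta$ with $H(|g_0|+kw>M)<\eta$. Form the common refinement of $\pi$, $\pi_M$ and the partition determined by this last set. By (1.2), for large $n$ every cell of positive measure contains a point where $|\hat g_n-g_0|<1/k$.

Discard the null cells, the cells on which $|\hat g_n-g_0|>kw$ somewhere, and the cells inside $\{|g_0|+kw>M\}\cup\Delta_{\hat g_n}\cup\Delta_{g_0}$. Their total measure is at most $4\eta$. On each remaining cell, $\hat g_n$ and $g_0$ are bounded by $M$ and therefore vary by at most $1/M$. Thus $|\hat g_n-g_0|<3\eta$ there, which proves (1.3).

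*Step 3.* By (1.3), every subsequence of $\hat g_n$ has a further subsequence converging to $g_0$ on a set of $H$-measure one. Under (D) it is dominated there by a multiple of $w$. Dominated convergence gives (1.4). □

We turn to necessity. Given countably many real Borel functions on $\mathcal X$, there is a Polish topology on $\mathcal X$ which has the same Borel sets and makes all of them continuous (KECHRIS (1995), Section 13). We call such a topology *adapted* to these functions. The next lemma is a form of Rosenthal's dichotomy.

**LEMMA 2.3.** *Let $f_k$ be continuous real functions on a Polish space $\mathcal Y$, and let $F_0,F_1$ be disjoint closed subsets of the compact metric space $[-\infty,\infty]$. Suppose that every subsequence has, at some point, cluster values in both $F_0$ and $F_1$. Then there are a subsequence $f_{k_l}$ and a continuous map $\varphi:\{0,1\}^{\mathbb N}\to\mathcal Y$ with*

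$$\sup_\omega\operatorname{dist}\big(f_{k_l}(\varphi(\omega)),F_{\omega_l}\big)\to0 .$$

**PROOF:** For infinite $I\subset\mathbb N$, let $\Gamma(I)\neq\emptyset$ be the set of points at which $(f_k)_{k\in I}$ has cluster values in both sets. It is increasing in $I$ and unaffected by finite changes of $I$. Run through a countable base of $\mathcal Y$. At each basic set $O$, pass if possible to an infinite subset of indices for which $\Gamma$ misses $O$. For a diagonal set $I$, every open set meeting $\Gamma(I)$ then meets $\Gamma(I')$ for all infinite $I'\subset I$.

Suppose that $O_1,\dots,O_r$ are open and meet $\Gamma(I)$. By $2r$ successive extractions we find points $z_{ie}\in O_i\cap\Gamma(I)$, $e=0,1$, and a subsequence along which $\operatorname{dist}(f_k(z_{ie}),F_e)\to0$ for all $i,e$. At stage $l$, take $k_l>k_{l-1}$ for which all these distances are below $1/l$. Surround each $z_{ie}$ by a ball of diameter below $1/l$, with closure in $O_i$, on which this inequality persists.

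Starting from $\mathcal Y$ and iterating gives a binary tree of balls. Let $\varphi(\omega)$ be the point common to the balls along the branch $\omega$. □

**LEMMA 2.4.** *If (S) fails, there are $a<b$, a sequence $g_l\in\mathcal G$ and a Borel map $\varphi:\{0,1\}^{\mathbb N}\to\mathcal X$ with the following properties. The function $w\circ\varphi$ is bounded, the functions $g_l\circ\varphi$ are continuous and uniformly bounded, and*

$$g_l(\varphi(\omega))<a\ \text{ if }\omega_l=0,\qquad g_l(\varphi(\omega))>b\ \text{ if }\omega_l=1.\tag{2.2}$$

*The image $Q_*$ of fair coin tossing under $\varphi$ is a design, and no subsequence of $(g_l)$ converges in $Q_*$-measure.*

**PROOF:** Let $(g_k)$ violate (S), with bound $M$. In a topology adapted to $w$ and the $g_k$, the set $\mathcal Y=\{\sup_k|g_k|\le M\}$ is closed. For some rationals $a'<b'$, some subsequence satisfies the hypothesis of Lemma 2.3 on $\mathcal Y$, with $F_0=[-\infty,a']$ and $F_1=[b',\infty]$. Otherwise diagonalization over the rational pairs would give a subsequence converging on $\mathcal Y$.

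Take $a'<a<b<b'$. We obtain (2.2) after dropping finitely many terms and freezing the corresponding coordinates. Any two of the $g_l$ then differ by more than $b-a$ with $Q_*$-probability at least $1/2$. □

We also need a standard property of stable convergence, see JACOD AND MÉMIN (1981).

**LEMMA 2.5.** *Let $Z$ take values in a Polish space, let $T_k=T_k(Z)\in\mathbb R^n$ be Borel functions of $Z$, and suppose that $(Z,T_k)\to(Z,T)$ in law. Then $\mathbb Ef(Z,T_k)\to\mathbb Ef(Z,T)$ whenever $f(z,t)$ is Borel in $z$, continuous in $t$, and dominated by an integrable function of $z$. Moreover, $T$ is almost surely a cluster point of $T_k(Z)$. If $T$ is a function of $Z$, then $T_k\to T$ in probability.*

**PROOF:** By truncation we may assume $f$ bounded. Lusin's theorem, applied to $z\mapsto f(z,\cdot)$, gives a compact set $W$ of probability arbitrarily near one such that $f$ is continuous on $W\times\mathbb R^n$. A bounded continuous extension yields the first assertion. For the other two, use $f(z,t)=1\wedge\inf_{l\ge m}|t-T_l(z)|$ for each $m$, and $f(z,t)=1\wedge|t-T(z)|$. □

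**LEMMA 2.6.** *Let $K$ have unbounded support and let $H$ be a design. Suppose that $g_k\in\mathcal G$, that $|g_k|\le Cw$ almost everywhere, and that no subsequence converges in $H$-measure. Then $\Lambda(H,g_k)<\sigma^2$ for some $k$.*

**PROOF:** Pass to a subsequence along which $(x,g_k(x))\to(x,t)$ in law. Let $S_x$ be the support of the conditional law of $t$ given $x$. It is almost surely compact, and by Lemma 2.5 it has more than one point with positive probability.

Apply that lemma also to $Z=(x_1,\dots,x_n)$ and $T_k=(g_k(x_i))_{i\le n}$. The limit law is a product, and the cluster points of a sequence form a closed set. Hence, almost surely, every vector in $S_{x_1}\times\dots\times S_{x_n}$ is a cluster point of $T_k$. Whichever member of $\mathcal G$ is the true function, it follows that $L_n\le n^{-1}\sum_i\operatorname{dist}(y_i,S_{x_i})^2$. Therefore

$$\Lambda(H,g_k)\le\mathbb E\psi(x,g_k(x)),\qquad\psi(x,s)=\int\operatorname{dist}(s+e,S_x)^2dK(e).$$

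For $|s|\le Cw(x)$ we have $\psi(x,s)\le\sigma^2+4C^2w(x)^2$. By Lemma 2.5, the upper bound for $\Lambda(H,g_k)$ tends to $\mathbb E\psi(x,t)$.

Now $\psi(x,t)\le\sigma^2$, because $t\in S_x$. If the support of $K$ is unbounded above, the inequality is strict whenever $t<\max S_x$, which has positive probability. If it is unbounded below, use $t>\min S_x$. So $\mathbb E\psi(x,t)<\sigma^2$. □

We now prepare the proof of Theorem 1.2. The idea is to concentrate the contaminating measure near a large sample, so that functions fitting the noise of that sample are far from $g_0$ in the theoretical norm. The new design may allow other functions to fit still better. We therefore repeat the operation indefinitely, each time sampling from a measure that nearly minimizes $\Lambda$ among those still available.

Fix $g_0,H_0,\alpha,\delta$ as in Theorem 1.2, and assume $g_0\in\mathcal G_0$. Use a complete metric for a topology adapted to $w$ and $\mathcal G_0$. Enumerate $\mathcal H=\{g-g_0:g\in\mathcal G_0\}$, and write

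$$\Lambda(H)=\Lambda(H,g_0),\qquad H_Q=(1-\alpha)H_0+\alpha Q.$$

Choose $\kappa>\Lambda(H_0)$ and $C\ge1$ such that

$$\|(\epsilon)_C\|-\sqrt\kappa>\delta,\tag{2.3}$$

and put $\Lambda_1=(1-\alpha)\Lambda(H_0)+\alpha\kappa$.

For countable mixtures we have

$$\Lambda\Big(\sum_sq_sH^s\Big)\ge\sum_sq_s\Lambda(H^s).\tag{2.4}$$

To see this, split a sample from the mixture into its components, minimize separately on finitely many of them, and apply (1.5).

A *system* $\mathcal P=(O_j,p_j)_{1\le j\le r}$ consists of nonempty open sets, which may overlap, and positive weights with sum one. It *carries* $Q$ if $Q=\sum p_jQ_j$ for probability measures $Q_j$ with $Q_j(O_j)=1$. Define

$$\lambda(\mathcal P)=\inf\{\Lambda(H_Q):\mathcal P\text{ carries }Q\}.$$

Let $\xi=(x_i,\epsilon_i)_{i\ge1}$ be an independent sequence with common law $H_0\times K$.

**LEMMA 2.7.** *Let $0<\eta<1$ and $\lambda(\mathcal P)+\eta<\Lambda_1$. There exist*

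* *a system $\mathcal P'=(O_{ji},p_j/m_j)_{j\le r,\,i\le m_j}$, in which $O_{ji}$ has diameter below $\eta$ and closure in $O_j$;*
* *real labels $e_{ji}$ and an integer $m_0>1/\eta$;*
* *an event $G$ with $\mathbb P(G)>1-\eta$ and a random $h\in\mathcal H$, both determined symmetrically by the first $m_0$ terms of $\xi$,*

*such that the following hold.*

(a) *$\lambda(\mathcal P')\le\lambda(\mathcal P)+\eta$.*

(b) *For each $j$, the empirical distribution of $e_{j1},\dots,e_{jm_j}$ is within $\eta$ of $K$ in the bounded Lipschitz metric.*

(c) *On $G$,*

$$(1-\alpha)R_0(h)+\alpha R_1(h)<\lambda(\mathcal P)+\eta\quad\text{and}\quad R_1(h)<\kappa,\tag{2.5}$$

*where*

$$R_0(h)=\frac1{m_0}\sum_{i\le m_0}(\epsilon_i-h(x_i))^2,\qquad R_1(h)=\sum_{j,i}\frac{p_j}{m_j}\sup_{u\in O_{ji}}(e_{ji}-h(u))^2 .$$

**PROOF:** Choose $Q=\sum p_jQ_j$, carried by $\mathcal P$, with $\Lambda(H_Q)<\lambda(\mathcal P)+\eta$. Sample from $H_Q$ by first drawing a stratum. Stratum $0$ has probability $1-\alpha$ and law $H_0$, and stratum $j\geq 1$ has probability $\alpha p_j$ and law $Q_j$. By Fubini's theorem we can fix a sequence of strata which has these limiting frequencies, and given which (1.5) holds almost surely.

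Let $m_j$ be the count of stratum $j$ among the first $n$ observations. Identify the observations in stratum $0$ with the first $m_0$ terms of $\xi$. (If $\alpha=1$, put $m_0=n$; then $R_0$ has weight zero.) Denote the other observations by $v=(u_{ji},e_{ji})$. They are independent of $\xi$, and $(u_{ji},e_{ji})$ has law $Q_j\times K$. Put

$$R_v(h)=\sum_{j,i}\frac{p_j}{m_j}(e_{ji}-h(u_{ji}))^2 .$$

The criterion $(1-\alpha)R_0+\alpha R_v$ gives every observation weight $(1+o(1))/n$, uniformly. Its infimum over $\mathcal H$ therefore tends almost surely to $\Lambda(H_Q)$. Also $\inf_{\mathcal H}R_0\to\Lambda(H_0)$ almost surely. Since

$$\Lambda(H_Q)<\lambda(\mathcal P)+\eta<(1-\alpha)\Lambda(H_0)+\alpha\kappa,$$

it follows that, almost surely for all large $n$, some $h$ satisfies both inequalities (2.5) with $R_v$ in place of $R_1$.

Call $v$ *good* if $u_{ji}\in O_j$ for all $j,i$, if (b) holds, and if such an $h$ exists with conditional probability greater than $1-\eta$ given $v$. Then $\mathbb P(v\text{ good})\to1$. Fix $n$ so large that all $m_j\ge1$, $m_0>1/\eta$, and

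$$\Lambda(H_Q)<(\lambda(\mathcal P)+\eta)\,\mathbb P(v\text{ good}).\tag{2.6}$$

For good $v$, let $O_{ji}(v)$ be the open ball of radius $\rho$ about $u_{ji}$. By continuity, $R_1(h)\downarrow R_v(h)$ as $\rho\downarrow0$, for each $h$. So for small $\rho=\rho(v)$, the balls have the required diameters and closures, and the event $G$ that some $h$ satisfies (2.5) has probability greater than $1-\eta$. Let $h$ be the first such function on $G$, and zero off $G$. Every good $v$ thus gives a system $\mathcal P'(v)$ with all the required properties, except possibly (a).

The open sets $W(v)=\{v':u'_{ji}\in O_{ji}(v)\text{ for all }j,i\}$ cover the set of good points. By Lindelöf's theorem there are good points $v_1,v_2,\dots$ and disjoint Borel sets $W_s\subset W(v_s)$ which still cover it. When $q_s=\mathbb P(v\in W_s)>0$, define

$$Q^s=\sum_{j,i}\frac{p_j}{m_j}\,\mathrm{Law}(u_{ji}\mid v\in W_s).$$

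The system $\mathcal P'(v_s)$ carries $Q^s$. The measures $Q^s$, together with the analogous measure for the complement of $\bigcup W_s$, average to $Q$. Since $\Lambda\ge0$, (2.4) and (2.6) give

$$\sum_sq_s\Lambda(H_{Q^s})\le\Lambda(H_Q)<(\lambda(\mathcal P)+\eta)\sum_sq_s .$$

Hence $\mathcal P'(v_s)$ satisfies (a) for some $s$. □

**PROOF OF THEOREM 1.2:** *Step 1: the design.* Choose $\eta_k>0$ with $\sum\eta_k<\min(1,\Lambda_1-\Lambda(H_0))$. The system $\mathcal P_0=(\mathcal X,1)$ carries $H_0$, so $\lambda(\mathcal P_0)\le\Lambda(H_0)$. By (a), Lemma 2.7 can be applied successively to $\mathcal P_{k-1}$ and $\eta_k$. This gives systems $\mathcal P_k$ with labels, events $G_k$ and random functions $h_k$, where all $G_k$ and $h_k$ are determined by the same $\xi$.

The entries of the systems form a finitely branching tree. Let $\Omega$ be its compact space of branches, and let $\mu$ be the probability measure on $\Omega$ that gives each node its weight. The open sets along a branch $\omega$ have exactly one common point $\varphi(\omega)$, and $\varphi$ is continuous.

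Let $Q$ be the image of $\mu$ under $\varphi$. It has compact support in the adapted topology, so it is a design. Every $\mathcal P_k$ carries $Q$, whence

$$\lambda(\mathcal P_k)\le\Lambda(H_Q)\quad\text{for all }k.\tag{2.7}$$

*Step 2: the functions $h_k$ are far from zero.* Let $e_k(\omega)$ be the label of the node of $\omega$ at level $k$. By (b), its conditional law given the node at level $k-1$ is within $\eta_k$ of $K$. Consequently

$$(\omega,e_k(\omega))\to\mu\times K\quad\text{in law}.\tag{2.8}$$

On $G_k$ we have $\int(e_k-h_k\circ\varphi)^2d\mu<\kappa$. Truncation is a contraction, so

$$\|(h_k)_C\|_{L^2(Q)}\ge\|(e_k)_C\|_{L^2(\mu)}-\sqrt\kappa .$$

By (2.3), (2.8) and the Borel–Cantelli lemma, almost surely all but finitely many $h_k$ belong to the nonrandom class

$$\mathcal H_\delta=\{h\in\mathcal H:\|(h)_C\|_{L^2(Q)}>\delta\}.$$

*Step 3: the class $\mathcal H_\delta$ fits a fresh sample.* We claim that, under the design $H_Q$,

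$$\mathbb E\inf_{h\in\mathcal H_\delta}\|\epsilon-h\|_n^2\le\Lambda(H_Q)\quad\text{for every }n.\tag{2.9}$$

Fix $n$. Let $\omega^1,\dots,\omega^n$ have law $\mu$, and let $\beta_1,\dots,\beta_n$ be Bernoulli variables with mean $\alpha$, all independent of each other and of $\xi$. Put $Z=(\xi,(\omega^i),(\beta_i))$ and

$$(X_i,E_{ki})=\begin{cases}(x_i,\epsilon_i)&\text{if }\beta_i=0,\\(\varphi(\omega^i),e_k(\omega^i))&\text{if }\beta_i=1,\end{cases}\qquad T_{ki}=h_k(X_i).$$

For large $k$, the integer $m_0$ of stage $k$ exceeds $n$. The symmetry of $G_k$ and $h_k$, together with (2.5) and (2.7), then gives

$$\mathbb E\,1_{G_k}(E_{ki}-T_{ki})^2\le\mathbb E\,1_{G_k}\big((1-\alpha)R_0(h_k)+\alpha R_1(h_k)\big)\le\Lambda(H_Q)+\eta_k.\tag{2.10}$$

Since $\mathbb P(G_k)\to1$, (2.8) and (2.10) show that $(Z,E_k,T_k)$ is tight. Let $(Z,E,T)$ be a limit in law along a subsequence. By (2.8), the pairs $(X_i,E_i)$ are independent with law $H_Q\times K$. By (2.10) and Fatou's lemma for convergence in law, $\mathbb E(E_i-T_i)^2\le\Lambda(H_Q)$.

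By Lemma 2.5, $T$ is almost surely a cluster point of the vectors $(h_k(X_i))_{i\le n}$. In view of Step 2,

$$\inf_{h\in\mathcal H_\delta}\sum_i(E_i-h(X_i))^2\le\sum_i(E_i-T_i)^2\quad\text{almost surely}.$$

Taking expectations proves (2.9).

*Step 4: the estimator.* By (2.9) and the subadditive ergodic theorem, $\inf_{\mathcal H_\delta}\|\epsilon-h\|_n^2$ converges almost surely to a constant not exceeding $\Lambda(H_Q)$. It is at least $L_n$, so the constant equals $\Lambda(H_Q)$. Let $\hat g_n-g_0$ be the first member of $\mathcal H_\delta$ that comes within $1/n$ of this infimum. Then (1.1) holds, and $\int(\hat g_n-g_0)_C^2\,dH_Q\ge\alpha\delta^2$. □

**PROOF OF THEOREM 1.1:** Sufficiency is contained in Proposition 2.2.

Suppose that (S) fails. Lemmas 2.4 and 2.6 give $g_0\in\mathcal G$ with $\Lambda(Q_*,g_0)<\sigma^2$. Under $Q_*$, every least squares estimator satisfies

$$\liminf_n\|\hat g_n-g_0\|_n\ge\sigma-\Lambda(Q_*,g_0)^{1/2}>0\quad\text{almost surely}.$$

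So (1.2) fails. Theorem 1.2 supplies a design under which (1.3) and (1.4) fail.

From now on assume (S). By Proposition 2.2, $L_n\to\sigma^2$ for every design. Hence any sequence in $\mathcal G$ with $\|\hat g_n-g_0\|_n\le1/n$ is a least squares estimator.

Suppose that (N) fails for $g_0$ and $(g_k)$. In a topology adapted to these functions and $w$, apply Lemma 2.3 to $|g_k-g_0|$, with $F_0=\{0\}$ and $F_1=\{\infty\}$. Let $H$ be the image of fair coin tossing, which is a design. For all $l$ beyond some $l_0$ we have $\|(g_{k_l}-g_0)_1\|^2\ge1/2$. Almost surely, $n$ independent coin sequences vanish simultaneously at infinitely many places $l$. So we may take for $\hat g_n$ the first $g_{k_l}$ with $l>l_0$ and $\|g_{k_l}-g_0\|_n\le1/n$. This estimator violates (1.3).

Suppose that (D) fails for $g_k\to g_0$ on $D$. Each $g_k/w$ is bounded. After passing to a subsequence, we can therefore find $z_k\in D$ with $|g_k-g_0|(z_k)\ge2^kw(z_k)$. Let

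$$H=c\sum_k2^{-k}w(z_k)^{-2}\delta_{z_k},$$

where $c$ is the normalizing constant. This is a design, and $\|g_k-g_0\|^2\ge c$ for all $k$. Almost surely all sample points lie in $D$. So we may take for $\hat g_n$ the first $g_k$ with $\|g_k-g_0\|_n\le1/n$. This estimator violates (1.4). □

**PROOF OF COROLLARY 1.3:** We first record a consequence of (2.1). If (S) holds, and a subclass of $\mathcal G$ is bounded by $Cw$ on a fixed set of measure one, then over this subclass

$$\limsup_n\sup_g\|g-s_g\|_n\le4/M+2\|Cw1_{Cw>M}\|\quad\text{almost surely}.\tag{2.11}$$

Its covering numbers therefore remain bounded as $n\to\infty$.

(a) Here (D) is automatic, and (iv) is equivalent to (S) by diagonalization over the sets $\{w\le m\}$. Condition (S) implies (i) and (ii) by Theorem 1.1, and (iii) by (2.11).

Now let (S) fail. Under $Q_*$, the sequence in (2.2) almost surely shows all $2^n$ patterns on the sample. Exponentially many patterns differ pairwise in at least $n/4$ places, so (iii) fails. By Lemma 2.6, least squares overfits at some $g_0$ under $(1-\alpha/2)H_0+(\alpha/2)Q_*$. Apply Theorem 1.2 to this design with contamination $\alpha/2$. The resulting design is at least $(1-\alpha)H_0$, so (i) and (ii) fail.

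(b) By Theorem 1.1, (S) and (D) hold. Fix a design. We have $0\in\mathcal G$, $\mathcal F\subset\mathcal G$, and $\|f\|\le1$ on $\mathcal F$. Suppose there were $f_k\in\mathcal F$ with $\operatorname{ess\,sup}|f_k|/w>k^2$. Since $\sum\|f_k/k\|^2<\infty$, we would have $f_k/k\to0$ almost everywhere, contrary to (D). So the countable class $\mathcal F_0=\{g/(1+\|g\|):g\in\mathcal G_0\}$ is bounded by some $Cw$ on a set of measure one.

This bound extends to $\mathcal F$, because $\mathcal F_0$ is pointwise dense in $\mathcal F$. Indeed, given $g\in\mathcal G$ and a finite set $F$, choose $g_n\in\mathcal G_0$ within $1/n$ of $g$ on $F\cup\{x_1,\dots,x_n\}$. Proposition 2.2, with zero errors, gives $\|g_n\|\to\|g\|$ almost surely.

Uniform square integrability follows from the bound. The entropy condition follows from (2.11), and truncation preserves it. □

## 3. Some applications

Unless stated otherwise, $K$ has unbounded support.

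### 3.1. Nonlinear and multi-phase regression

Let $\mathcal G=\{g(\cdot,\theta):\theta\in\Theta\}$, with $\Theta$ compact metric, $g(x,\cdot)$ continuous for every $x$, and $|g|\le w$. This is the setting of JENNRICH (1969), and condition (iv) of Corollary 1.3 is immediate. The corollary shows that, given the envelope, the sequential compactness behind this classical assumption is also necessary.

A separable VC-graph class satisfies (S) and (N), since the patterns supplied by Lemma 2.3 would shatter arbitrarily large finite sets. The increasing functions on $[0,1]$ satisfy both conditions by Helly's theorem. So (1.3) holds universally for these classes, in agreement with the known results on truncated estimators in GYÖRFI ET AL. (2002).

Condition (D) is more demanding. Take $\mathcal X=[0,1]$ and $w=1$. The sequences $ke^{k^2(x-1)}$ and $k1_{x>1-1/k}$ tend to zero on $[0,1)$ and are not uniformly bounded there. Hence (1.4) does not hold universally in the unrestricted compartment, two-phase and isotonic models.

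### 3.2. Symmetric convex classes

Smoothness restrictions typically give a bounded class plus a finite-dimensional space of polynomials. Among symmetric convex classes, this type of structure is forced.

**LEMMA 3.1.** *Let $\mathcal G=-\mathcal G$ be convex. Then (1.4) holds universally if and only if $\mathcal G\subset V+\mathcal B$, where*

* *$V$ is a finite-dimensional space of functions $v$ with $v/w$ bounded;*
* *$\mathcal B$ is bounded by a multiple of $w$, and every sequence in $\mathcal B$ has a pointwise convergent subsequence.*

### 3.3. Monotone and convex functions

For bounded shape-restricted classes, with $w=1$, the criterion becomes a property of the domain.

**LEMMA 3.2.** *Let $\mathcal G$ consist of the Borel functions $\mathcal X\to[0,1]$ that are increasing in the coordinatewise order. Then (1.4) holds universally if and only if every antichain in $\mathcal X$ is countable.*

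**LEMMA 3.3.** *Let $\mathcal X$ be compact and convex, and let $\mathcal G$ consist of the continuous convex functions $\mathcal X\to[0,1]$. Then (1.4) holds universally if and only if $\mathcal X$ has at most countably many extreme points.*

Thus bounded convex regression is universally consistent on a polytope, but not on a disc.

### 3.4. Exact minimizers

**LEMMA 3.4.** *Suppose that $\mathcal G$ is convex and violates (S). Then for some design, some $g_0$ and some symmetric two-point error law, there are exact minimizers $\hat g_n$ with $\liminf\|\hat g_n-g_0\|>0$ almost surely.*

For a convex class bounded by $w$, condition (S) therefore also characterizes the consistency of all exact minimizers under all designs and all centred error laws of finite variance.

### 3.5. Two counterexamples

**EXAMPLE 3.5 (one design is not enough).** Let $\mathcal X=[0,1)\cup\{2\}$. Let $H$ give positive mass to both parts and be absolutely continuous on $[0,1)$. Let $\mathcal A_m$ be the finite family of unions of at most $m$ half-open dyadic intervals of length $4^{-m}$. Choose a homeomorphic embedding $\tau$ of the Cantor space $\prod_m\mathcal A_m$ in $[0,1]$. For $\theta=(A_m)$ with only finitely many nonempty terms, put

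$$g_\theta=\sum_m1_{A_m}\ (\mathrm{mod}\ 2)\ \text{ on }[0,1),\qquad g_\theta(2)=\tau(\theta).$$

By changing one remote coordinate of $\theta$, we can produce any $0$–$1$ pattern on the sample points in $[0,1)$ while moving $\tau(\theta)$ arbitrarily little. So this countable class violates the entropy condition, and it overfits under normal errors.

For the same reason, the infimum of the criterion is the sum of the separate infima on the two parts of $\mathcal X$. Every least squares estimator therefore satisfies $\tau(\hat\theta_n)\to\tau(\theta_0)$. Each coordinate of $\hat\theta_n$ is then eventually correct. Since $\sum m4^{-m}<\infty$, (1.4) holds at every $g_0$.

The same is true of $(1-\alpha)H+\alpha Q$ whenever $\alpha<1$ and $Q\ll H$. So $Q$ in Theorem 1.2 cannot in general be absolutely continuous with respect to $H_0$.

**EXAMPLE 3.6 (bounded errors).** Let $K$ be concentrated on $[-c,c]$, with $c>0$. Identify the Cantor set $\mathcal X$ with $\{0,1\}^{\mathbb N}$, and let $\mathcal G$ consist of the functions $g_k(\omega)=c(5\omega_k+1/k)$. Then (S) fails.

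Let $g_j$ be the true function and put $d_k=c(1/k-1/j)$. Where $\omega_k=\omega_j$, the absolute residual of $g_k$ is $|\epsilon-d_k|\le2c$. Elsewhere it is at least $3c$. Hence

$$\|y-g_k\|_n^2\ge\|\epsilon\|_n^2+d_k^2-2d_k\langle\epsilon,1\rangle_n .$$

Since $\inf_{k\ne j}|d_k|>0$, every least squares estimator eventually equals $g_j$, whatever the design.

## Appendix

**PROOF OF LEMMA 3.1:** Suppose that $\mathcal G\subset V+\mathcal B$, and let $g_k=v_k+b_k$ be pointwise bounded on $D$. Then so is $v_k$. Its coefficients in a basis of $V|_D$ are therefore bounded. This gives (S) and (D).

Conversely, assume (S) and (D). There are a finite set $F$ and a constant $C$ such that

$$|g|\le C\big(1+\max_F|g|\big)w\quad\text{for all }g\in\mathcal G.\tag{A.1}$$

Otherwise we could choose $g_k$ and $z_k$ inductively with $|g_k(z_k)|>k^2c_kw(z_k)$, where $c_1=1$ and $c_k=1+\max_{j<k}|g_k(z_j)|$. The sequence $g_k/(kc_k)$ would violate (D) on $\{z_1,z_2,\dots\}$. Inequality (A.1) extends to the closure $\bar{\mathcal G}$ of $\mathcal G$ for the norm $\sup|g|/w$.

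The trace $\mathcal G|_F$ is a symmetric convex subset of $\mathbb R^F$. It therefore lies within bounded distance of the largest subspace $U$ that it contains. For $u\in U$ and each integer $t\ge1$, choose $g_t\in\mathcal G$ with trace $tu$. For $s\le t$, the function $((s/t)g_t-g_s)/2$ lies in $\mathcal G$ and vanishes on $F$. By (A.1),

$$|g_t/t-g_s/s|\le2Cw/s .$$

So $g_t/t$ converges in norm to a function with trace $u$. Let $V$ be spanned by these limits, as $u$ runs through a basis of $U$. Then $V|_F=U$. Also $V\subset\bar{\mathcal G}$, because any fixed linear combination of the approximating functions $g_t/t$ lies in $\mathcal G$ for large $t$.

For $g\in\mathcal G$ choose $v_g\in V$ with $\max_F|g-v_g|$ bounded independently of $g$, and let $\mathcal B=\{g-v_g:g\in\mathcal G\}$. Since $\mathcal B/2\subset\bar{\mathcal G}$, (A.1) bounds $\mathcal B$ by a multiple of $w$. Given $b_k\in\mathcal B$, approximate $b_k/2$ within $w/k$ by members of $\mathcal G$. Applying (S) on the sets $\{w\le m\}$ and diagonalizing gives a pointwise convergent subsequence. □

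**PROOF OF LEMMA 3.2:** Finite maxima of functions $q1_{x\ge z}$, with $q\in[0,1]$ and $z$ rational, are pointwise dense. So $\mathcal G$ is separable. By HARRINGTON, MARKER AND SHELAH (1988), a Borel partial order either is a countable union of Borel chains or has an antichain homeomorphic to the Cantor set.

In the first case all antichains are countable. The sum of the coordinates embeds each chain in $\mathbb R$. Helly's theorem and diagonalization then give condition (iv) of Corollary 1.3.

In the second case, identify the antichain with $\{0,1\}^{\mathbb N}$. The set of points lying above some point of the compact set $\{\omega_l=1\}$ is closed. Its indicator belongs to $\mathcal G$ and equals $\omega_l$ on the antichain. These indicators have no convergent subsequence. □

**PROOF OF LEMMA 3.3:** The class is separable even for the supremum norm. If there are countably many extreme points, Carathéodory's theorem shows that $\mathcal X$ is a countable union of relative interiors of simplices. On each of these, a uniformly bounded sequence of convex functions has a pointwise convergent subsequence. So condition (iv) of Corollary 1.3 holds.

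Otherwise the extreme points, which form a $G_\delta$-set, contain a copy of $\{0,1\}^{\mathbb N}$. Extend $\omega_l$ to a continuous function $f_l:\mathcal X\to[0,1]$. At an extreme point, a continuous function equals the supremum of its affine minorants. By compactness, the maximum of $0$ and finitely many affine minorants of $f_l$ exceeds $1/2$ on $\{\omega_l=1\}$. This maximum lies in $\mathcal G$ and vanishes on $\{\omega_l=0\}$. So (iv) fails. □

**PROOF OF LEMMA 3.4:** Use Lemma 2.4 and put $\gamma=(b-a)/8$. Fix $\omega$ with $\omega_1=0$ and $\omega_2=1$. Some convex combination $g_0$ of $g_1$ and $g_2$ equals $(a+b)/2$ at $\varphi(\omega)$. Take a cylinder about $\omega$, fixing at least the first two coordinates, on which $g_0\circ\varphi$ stays within $\gamma$ of this value. Let $H$ be the image of coin tossing conditioned on the cylinder, and let $\epsilon=\pm\gamma$ with equal probabilities.

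For a sufficiently small fixed $s>0$, all the numbers

$$(y_i-sg_j(x_i))/(1-s),\qquad j=1,2,$$

lie in $[a,b]$. Choose an infinite set $I$ along which $\int g_l\,dH$ converges, say to $m$.

Almost surely, for each $n$, the $g_l$ with $l\in I$ and $l\ge n$ show all $2^n$ patterns of (2.2) on the sample. Choose one function for each pattern. The convex hull of their traces contains $[a,b]^n$. Indeed, any linear functional is at least as large at the trace matching the signs of its coefficients as it is anywhere on the cube.

So for $j=1,2$ there are convex combinations $f_{nj}$ of these functions such that $sg_j+(1-s)f_{nj}$ interpolates the data. These interpolants are exact minimizers, and their integrals converge to $s\int g_j\,dH+(1-s)m$. The two limits differ by at least $s(b-a)$. One of them therefore differs from $\int g_0\,dH$, and the corresponding sequence is inconsistent. □
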